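\documentclass[final,hidelinks,onefignum,onetabnum]{siamart250211}
\usepackage{booktabs,mathtools,amsfonts,amssymb,algorithm,algorithmic}
\providecommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CD}{\mathcal{C}}
\newcommand{\En}{\mathcal{I}}
\newtheorem{remark}{Remark}

\headers{Bias and Ritz values of block-orthonormal Lanczos}{}
\title{The Bias and the Ritz Values of Block-Orthonormal Lanczos Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BOLT estimator of Yeon, Ghosal and Anitescu approximates $\tr f(A)$ by $k$ steps of
block Lanczos from a random orthonormal $n\times b$ block. Orthogonality reduces the
variance appreciably only when $b$ is a fixed fraction of $n$. At fixed depth, the error
in that regime is dominated by the bias of the quadrature. We compute this bias. For a
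resolvent, it is the error of the scalar Gauss rule for a damped spectral measure, and
the damping solves a fixed-point equation involving its own Christoffel function. This
gives the limiting bias of the KL divergence and Wasserstein-2 estimates. We also prove a
law of large numbers for the Ritz values that holds as $kb\to\infty$, uniformly in the
matrix, the block size and the depth. Free compression ($k=1$) and the constrained
equilibrium law of single-vector Lanczos ($b=1$) are its two extreme cases, and the
latter extends to every block size $b=o(n)$. The results follow from a variational
formula for the log-determinant of a Gaussian Khatri--Rao Gram matrix, with error
$O(k\log(2kb))$ and no assumption on conditioning.
\end{abstract}

\section{Introduction}
Stochastic Lanczos quadrature makes two errors. It replaces a trace by an average of
random quadratic forms, and it replaces each form by a quadrature rule. Yeon, Ghosal and
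Anitescu~\cite{bolt} reduce the first error by using a Haar-distributed orthonormal
block $V\in\R^{n\times b}$. They show that $\frac nb\tr(V^Tf(A)V)$ is unbiased and that
orthogonality multiplies its variance by $1-\frac{b-1}{n-1}$. Their algorithm, BOLT,
approximates this quantity by $k$ block Lanczos steps.

The variance factor matters when $b$ is comparable to $n$. In that case the Krylov
spaces of the different columns overlap substantially, and each column improves the
quadrature of the others. The scalar Gauss rule then no longer describes the second
error. We ask: \emph{what does BOLT converge to when its block is large enough for
orthogonality to matter?}

\noindent Our results are the following.

(1) We determine the bias of BOLT, with an additive error bound that is uniform in the
matrix (Theorem~\ref{thm:bias}). For fixed $k$ and $b/n\to\beta$, the bias is of order
$n$, its constant is explicit, and it decreases strictly with $\beta$
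(Corollary~\ref{cor:limit}). The sampling error has order one.

(2) We find a deterministic law for the $kb$ Ritz values, valid for every block size and
depth (Theorem~\ref{thm:ritz}). Under a standard separation condition, when $kb$ is a
fixed fraction of $n$, all block sizes $b=o(n)$ give the same limiting Ritz distribution
(Corollary~\ref{cor:equilibrium}).

(3) We evaluate the log-determinant of a Gaussian Khatri--Rao Gram matrix up to
$O(k\log(2kb))$ (Theorem~\ref{thm:det}). The bound does not depend on the deterministic
factor, so it applies to Krylov bases, which are exponentially ill conditioned.

\subsection{Related Works and Connections}
\paragraph{Ritz values and quadrature}
Table~\ref{tab:known} lists the closest results known to us. For $k=1$, the Ritz values
are the eigenvalues of a Haar corner, whose limit is given by free
probability~\cite{voiculescu,nica}. For $b=1$ and $k$ proportional to $n$,
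Kuijlaars~\cite{kuijlaars} identified the limit using the constrained energy problem of
Rakhmanov~\cite{rakhmanov}; see also Beckermann~\cite{beckermann}. Garza-Vargas and
Kulkarni~\cite{garza} treat $b=1$ with few steps. Block tridiagonal models of Gaussian
ensembles are studied in~\cite{rider}.

For general matrices and blocks, there are error formulas for block Gauss
rules~\cite{golub}, bounds on extreme Ritz values~\cite{tropp}, and lower bounds on the
least singular value of the Krylov matrix~\cite{chen}. These do not identify the
limiting bias or the Ritz distribution.

\begin{table}[h]
\centering
\caption{Deterministic descriptions of the Ritz values of a general symmetric matrix.}
\label{tab:known}
\begin{tabular}{lll}
\toprule
Block size & Depth & Description\\
\midrule
$b=1$ & $k$ small & Gauss nodes~\cite{garza}\\
$b=1$ & $k\asymp n$ & constrained equilibrium measure~\cite{kuijlaars,beckermann}\\
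$b\asymp n$ & $k=1$ & free compression~\cite{voiculescu,nica}\\
any $b$ & any $k$, with $kb\to\infty$ & Theorem~\ref{thm:ritz}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Random determinants}
For fixed $k$, our fixed-point equation has the form of the deterministic equivalent for
Gram matrices of independent vectors with unequal covariances~\cite{wagner}. That theory
assumes bounded covariances and a regularized resolvent, and neither is available for a
deep Krylov basis. Our objective function is that of a scatter $M$-estimator, and its
existence condition and coercivity argument come from Kent and Tyler~\cite{kent}. The
idea of rescaling to isotropic position and then proving universal bounds is taken from
work on mixed discriminants~\cite{gurvits,barvinok}. The commutator and rank estimates
for Krylov projectors are block versions of standard arguments for orthogonal
polynomials~\cite{pastur,simon}.

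\subsection{Notation}
The matrix $A\in\R^{n\times n}$ is symmetric positive semidefinite, with eigenvalues
$\lambda_i$ and spectral distribution $\mu_A=\frac1n\sum_i\delta_{\lambda_i}$. We put
\[
m=kb,\qquad \beta=b/n,\qquad v(x)=(1,x,\dots,x^{k-1})^T,\qquad h_t(x)=x+t.
\]
For a measure $\sigma$ with at least $k$ support points, the reciprocal Christoffel
function is
\begin{equation}\label{eq:cd}
\CD_k[\sigma](x)=v(x)^T\Bigl(\int vv^Td\sigma\Bigr)^{-1}v(x)
=\max_{q\ne0,\ \deg q<k}\frac{q(x)^2}{\int q^2d\sigma}.
\end{equation}
The letter $C$ denotes absolute constants. Arithmetic is exact throughout.

\subsection{Block Lanczos as a Determinant Problem}
Let $G\in\R^{n\times b}$ be standard Gaussian, let $V$ be an orthonormal basis of its
range, and let $K=[G,AG,\dots,A^{k-1}G]$. Write $P$ for the orthogonal projector onto
the range of $K$, and $T$ for the compression of $A$ to that range. If $K$ has full
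column rank, there are $m$ Ritz pairs $(\theta_j,x_j)$ with orthonormal $x_j\in\R^n$.
Define
\[
\widehat\nu=\frac1m\sum_{j=1}^m\delta_{\theta_j},\qquad
\widehat\omega=\frac1b\sum_{j=1}^m\|V^Tx_j\|^2\delta_{\theta_j}.
\]
One block of BOLT returns $\widehat{\tr}f(A)=n\int f\,d\widehat\omega$. Averaging
independent blocks does not change its bias.

By rotation invariance we may take $A$ diagonal. If $g_i^T$ is the $i$th row of $G$,
then
\[
K^Th(A)K=\sum_{i=1}^nh(\lambda_i)\,v(\lambda_i)v(\lambda_i)^T\otimes g_ig_i^T,
\qquad
\det(T+tI)=\frac{\det K^Th_t(A)K}{\det K^TK}.
\]
The quadrature error for $f=1/h_t$ is governed by a Schur complement of a matrix of the
same form. We therefore begin with these determinants.

\section{Determinants of Random Block Krylov Matrices}
All proofs are given in Appendix~\ref{app:proofs}.

\begin{theorem}[Khatri--Rao Determinant]\label{thm:det}
Let $\phi_1,\dots,\phi_n\in\R^k$ be arbitrary, and let $g_1,\dots,g_n$ be independent
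$\mathcal N(0,I_b)$ vectors. Put
\[
S=\sum_i\phi_i\phi_i^T\otimes g_ig_i^T,\qquad
\Psi=\inf_{Y\succ0}\Bigl\{\sum_i\log(1+\phi_i^TY\phi_i)-b\log\det Y\Bigr\}.
\]
If $\Psi=-\infty$, then $S$ is almost surely singular. Otherwise
$D=\log\det S-\Psi-k\log b!$ satisfies
\[
\E e^{D}\le1,\qquad \E|D|\le Ck\log(2m).
\]
\end{theorem}

\begin{remark}
Take $b$ copies of each coordinate vector. Then $\Psi=0$ and $S$ is a direct sum of
square Wishart matrices. Hence
$\E D=k\sum_{j\le b}\E\log(\chi_j^2/j)\asymp-k\log(2b)$, and the error bound is sharp up
to replacing $\log(2m)$ by $\log(2b)$.
\end{remark}

For a probability measure $\mu$ on $[0,\Lambda]$, a number $\beta>0$ and a continuous
$h>0$, define
\begin{equation}\label{eq:psi}
\psi_k(h)=\inf_{Y\succ0}\Bigl\{\int\log(1+h\,v^TYv)\,d\mu-\beta\log\det Y\Bigr\}.
\end{equation}
With $\mu=\mu_A$, Theorem~\ref{thm:det} applies to $K^Th(A)K$ with $\Psi=n\psi_k(h)$.
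Call $(\mu,\beta,k)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\mu(\R\setminus J)>\beta(k-|J|)\qquad\text{for every set $J$ of at most $k$ points.}
\end{equation}
This holds whenever $k\beta<1$ and no atom has mass above $\beta$. For a matrix, it
suffices that $kb<n$ and that no eigenvalue has multiplicity above $b$.

\begin{lemma}[Self-Consistent Weight]\label{lem:fixed}
Let $(\mu,\beta,k)$ be admissible.
\begin{enumerate}
\item Problem \eqref{eq:psi} has a unique minimizer $Y$, and every minimizing sequence
converges to it. The polynomial $R_h=v^TYv$ is the only nonnegative polynomial solution
of
\begin{equation}\label{eq:fixed}
R=\beta\,\CD_k\Bigl[\frac{h\mu}{1+hR}\Bigr].
\end{equation}
\item Admissibility is an open condition, and $Y$ is continuous in $(\mu,\beta,h)$, for
weak convergence of $\mu$ and uniform convergence of $h$.
\item The iterates of \eqref{eq:fixed} from $R=0$ increase to $R_h$. Moreover
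$R_h/\beta$ is pointwise nondecreasing in $\beta$.
\end{enumerate}
\end{lemma}

\section{The Bias of Block-Orthonormal Lanczos Quadrature}
The error of the $k$-point Gauss rule of $\mu$ on the function $1/h_t$ is the minimum of
$\int p^2/h_t\,d\mu$ over polynomials with $\deg p\le k$ and $p(-t)=1$~\cite{golub}. The
bias of BOLT is the same expression with a damped measure:
\begin{equation}\label{eq:e}
e(t)=\min_{\substack{\deg p\le k\\p(-t)=1}}
\int\frac{p(x)^2}{x+t}\,\frac{d\mu(x)}{1+(x+t)R_{h_t}(x)}.
\end{equation}
Algorithm~\ref{alg:bias} evaluates it using only scalar orthogonal polynomials. By
Lemma~\ref{lem:fixed}, its output decreases to $e(t)$ as the number of sweeps grows.

\begin{algorithm}[h]
\caption{Predicted Bias of BOLT for $f(x)=1/(x+t)$}
\label{alg:bias}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Spectral measure $\mu$, block fraction $\beta$, depth $k$, shift
$t$, sweeps $r$.
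\STATE Set $R=0$.
\FOR{$j=1,\dots,r$}
\STATE Compute the orthonormal polynomials $q_0,\dots,q_{k-1}$ of $h_t\mu/(1+h_tR)$.
\STATE Set $R=\beta(q_0^2+\dots+q_{k-1}^2)$.
\ENDFOR
\STATE \textbf{Output:} The error on $1/h_t$ of the $k$-point Gauss rule of
$\mu/(1+h_tR)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Bias of BOLT]\label{thm:bias}
Let $(\mu_A,b/n,k)$ be admissible, and define $e(t)$ with $\mu=\mu_A$. For every $t>0$,
\[
\E\left|\frac{\tr(A+tI)^{-1}-\widehat{\tr}(A+tI)^{-1}}{n}-e(t)\right|
\le\frac Ct\sqrt{\frac{k\log(2m)}{b}}.
\]
\end{theorem}

\begin{corollary}[Limiting Quadrature Rule]\label{cor:limit}
Fix $k$. Let $A_n$ have spectra in $[a,\Lambda]\subset[0,\infty)$. Suppose that
$\mu_{A_n}\to\mu$ and $b/n\to\beta>0$, with $(\mu,\beta,k)$ admissible. Then
$\frac1n\widehat{\tr}f(A_n)\to\int f\,d\omega$ in $L^1$ for every continuous $f$, where
$\omega$ is the probability measure on $[a,\Lambda]$ determined by
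\[
\int\frac{d\omega(x)}{x+t}=\int\frac{d\mu(x)}{x+t}-e(t),\qquad t>0.
\]
Furthermore:
\begin{enumerate}
\item The bias $e(t)$ is positive and strictly decreasing in $\beta$. It tends to the
scalar Gauss error as $\beta\downarrow0$.
\item The moments of $\omega$ and $\mu$ agree through degree $2k-1$. With minima over
monic polynomials of degree $k$, and $R_1$ denoting $R_h$ for $h\equiv1$,
\[
\int x^{2k}d(\mu-\omega)=\min_p\int\frac{p^2\,d\mu}{1+R_1}
\le\frac{1-k\beta}{1-(k-1)\beta}\,\min_p\int p^2d\mu.
\]
\end{enumerate}
\end{corollary}

The last minimum is the error of the Gauss rule on $x^{2k}$. Thus the first nonzero
moment error is multiplied by at most $1-\beta$, which is the limiting variance factor
in~\cite{bolt}.

\begin{remark}
For $k=1$, the polynomial $R_{h_t}$ is the constant $y$ with
$\int\frac{yh_t}{1+yh_t}d\mu=\beta$. Then \eqref{eq:e} gives
$\int h_t^{-1}d\omega=y(1-\beta)/\beta$, which describes the free compression of $\mu$.

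For $k=2$, let $\mu$ be a semicircle law of variance one, and measure $x$ from its
center. The solution of \eqref{eq:fixed} is
$R_1=\frac{\beta}{1-2\beta}\bigl(1+\frac{x^2}{1-\beta}\bigr)$. Indeed, with
$\gamma=(1-\beta)(1-2\beta)$, the moments of $\mu/(1+R_1)$ of degrees $0,2,4$ are
$1-2\beta$, $\gamma$ and $(2-\beta)\gamma$. The fourth-moment error is therefore
$\gamma$, against $1$ for the Gauss rule.
\end{remark}

\begin{remark}\label{rem:relative}
Theorem~\ref{thm:bias} is additive, so it ceases to resolve the bias once $k$ is large
enough that $e(t)$ falls below the stated error. At such depths there is a relative
statement for the geometric mean of the errors. Let $X$ be the $b\times b$ error matrix
\eqref{eq:X}, and suppose $\psi_{k+1}(1)>-\infty$. Then $\det(nX)$ is the ratio of the
Gram determinants with (depth, weight) equal to $(k+1,1/h_t)$ and $(k,h_t)$.
Theorem~\ref{thm:det} and Stirling's formula give
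\[
\E\Bigl|\frac1b\log\det X-\frac{\psi_{k+1}(1/h_t)-\psi_k(h_t)}{\beta}-\log\beta+1\Bigr|
\le\frac{Ck\log(2m)}{b}.
\]
\end{remark}

\subsection{Application to the KL Divergence and the Wasserstein-2 Distance}
In~\cite{bolt}, the Gaussian KL divergence is $D_{\rm KL}=\frac12\tr(A-\log A-I)$ for
the whitened covariance $A$. The cross term of the Wasserstein-2 distance is
$\tau=\tr A^{1/2}$ for $A=\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}$. Recall that
\[
-\log x=\int_0^\infty\Bigl(\frac1{x+t}-\frac1{1+t}\Bigr)dt,\qquad
\sqrt x=\frac1\pi\int_0^\infty\Bigl(1-\frac t{x+t}\Bigr)\frac{dt}{\sqrt t}.
\]
In Corollary~\ref{cor:limit} with $a>0$, the measures $\mu$ and $\omega$ have the same
mean. Fubini's theorem therefore gives, in $L^1$,
\[
\frac{D_{\rm KL}-\widehat D_{\rm KL}}n\to\frac12\int_0^\infty e(t)\,dt,\qquad
\frac{\widehat\tau-\tau}n\to\frac1\pi\int_0^\infty\sqrt t\,e(t)\,dt.
\]
Both divergences are underestimated by an amount of order $n$, with a constant that
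decreases strictly in $\beta$.

\section{Ritz Values for Every Block Size}
The next theorem assumes no limiting spectrum, no separation of eigenvalues, and no
relation between $k$ and $b$.

\begin{theorem}[Law of the Ritz Values]\label{thm:ritz}
Let $0\preceq A\preceq I$, and suppose that $K$ has full column rank almost surely. Take
$\mu=\mu_A$. There is a unique probability measure $\nu$ on $[0,1]$ with
\[
\int\log(x+t)\,d\nu(x)=\frac{\psi_k(h_t)-\psi_k(1)}{k\beta},\qquad t>0,
\]
and the following hold.
\begin{enumerate}
\item For every $t>0$,
\[
\E\Bigl|\int\log(x+t)\,d(\widehat\nu-\nu)\Bigr|
\le C\min\Bigl\{\frac{\log(2m)}b,\ \frac1t\sqrt{\frac{\log(2m)}m}\Bigr\}.
\]
\item The Wasserstein-1 distance satisfies $\E W_1(\widehat\nu,\nu)\le\varepsilon_m$,
where $\varepsilon_m\to0$ depends only on $m$.
\item If $(\mu_A,\beta,k)$ is admissible, then for every $1$-Lipschitz function $u$,
\[
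\E\Bigl|\tr(Pu(A))-\sum_i\frac{R_1(\lambda_i)}{1+R_1(\lambda_i)}u(\lambda_i)\Bigr|
\le C\sqrt{m\log(2m)}.
\]
\end{enumerate}
\end{theorem}

Part 3 explains the damping. On average, $1/(1+R_1(x))$ is the fraction of an
eigenvector with eigenvalue near $x$ that the Krylov space has not yet captured.

\subsection{Application to the Choice of Block Size}
Let $\En(\sigma)=\iint\log\frac1{|x-y|}d\sigma(x)d\sigma(y)$. Assumption \eqref{eq:sep}
below is the separation condition from the scalar theory~\cite{beckermann}.

\begin{corollary}[Independence of the Block Size]\label{cor:equilibrium}
Let $0\preceq A_n\preceq I$ and $\mu_{A_n}\to\mu$, and suppose that
\begin{equation}\label{eq:sep}
\frac1{n^2}\sum_{i\ne j}\log\frac1{|\lambda_i-\lambda_j|}\to\En(\mu)<\infty.
\end{equation}
Let $b=o(n)$ be arbitrary, and let $kb/n\to\alpha\in(0,1)$. Then $\widehat\nu$ converges
weakly in probability to the unique minimizer $\nu^*$ of $\En$ among probability
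measures $\sigma\le\mu/\alpha$.
\end{corollary}

Thus any number of block steps tending to infinity, however slowly, gives the same
limiting Ritz distribution as $\alpha n$ sequential single-vector steps, for the same
number of matrix--vector products.

\section{Conclusion}
A large orthonormal block changes the quadrature rule as well as the variance. Both the
resulting bias and the Ritz distribution are determined by one optimization over
$k\times k$ matrices. We have treated Gaussian starting blocks in exact arithmetic.
Orthonormalized Rademacher blocks are not covered, and we have not obtained a
relative-error formula for the trace bias at large depth.

\appendix
\section{Proofs of Theoretical Results}\label{app:proofs}
We use two published inequalities.

\emph{Geometric Brascamp--Lieb inequality} (Ball and Barthe; see~\cite{bcct}). Let
$B_i:\R^m\to\R^b$ satisfy $B_iB_i^T=I_b$ and $\sum_ic_iB_i^TB_i=I_m$, with $c_i>0$. For
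integrable $f_i\ge0$,
\begin{equation}\label{eq:bl}
\int_{\R^m}\prod_if_i(B_iz)^{c_i}dz\le\prod_i\Bigl(\int_{\R^b}f_i\Bigr)^{c_i}.
\end{equation}

\emph{Carbery--Wright inequality}~\cite{cw}. A nonzero polynomial $q\ge0$ of degree at
most $d$, where $d\ge1$, in standard Gaussian variables satisfies
$\Pr(q\le\epsilon\,\E q)\le Cd\,\epsilon^{1/d}$. Integrating this bound, and using
Markov's inequality for the upper tail, gives
\begin{equation}\label{eq:cw}
\E|\log q-\log\E q|\le Cd^2.
\end{equation}

By \emph{$N$-fold replication} we mean replacing $A$ by $A\otimes I_N$ and $b$ by $Nb$,
with a fresh Gaussian block. This preserves $\mu_A$, $\beta$ and $k$, and hence $\psi_k$
and $e(t)$. The error in Theorem~\ref{thm:det} becomes $Ck\log(2Nm)=o(N)$.

\subsection{Proof of Theorem~\ref{thm:det}}
\begin{proof}
Discard the vectors $\phi_i=0$. Replacing all $\phi_i$ by $Y^{1/2}\phi_i$ adds
$b\log\det Y$ to both $\log\det S$ and $\Psi$. In any such coordinates, write
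$u_i=\phi_i/\|\phi_i\|$.

\emph{Upper bound.} Let $K$ have rows $(\phi_i\otimes g_i)^T$ and let $\Phi$ have rows
$\phi_i^T$. Subscripts select rows. For $|J|=m$, Laplace expansion along the $b$ groups
of columns gives
\[
\det K_J=\sum_{(J_1,\dots,J_b)}\pm\prod_{r=1}^b
\Bigl(\det\Phi_{J_r}\prod_{i\in J_r}g_{ir}\Bigr),
\]
summed over ordered partitions of $J$ into sets of size $k$. The Gaussian monomials are
orthonormal, so
\begin{equation}\label{eq:laplace}
\E(\det K_J)^2=\sum_{(J_1,\dots,J_b)}\prod_{r=1}^b(\det\Phi_{J_r})^2.
\end{equation}
If $|J'|=kj$, the Cauchy--Binet formula and the AM--GM inequality give
\[
\sum_{J_1\subset J',\ |J_1|=k}\det(u_i:i\in J_1)^2
=\det\sum_{i\in J'}u_iu_i^T\le j^k.
\]
By induction on the number of parts, \eqref{eq:laplace} is at most
$(b!)^k\prod_{i\in J}\|\phi_i\|^2$. Summing over $J$ yields
$\E\det S\le(b!)^k\prod_i(1+\|\phi_i\|^2)$. Apply this to $Y^{1/2}\phi_i$ and take the
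infimum over $Y$. The result is $\E\det S\le(b!)^ke^\Psi$. This settles the case
$\Psi=-\infty$, and otherwise proves $\E e^D\le1$.

\emph{Reduction to isotropic position.} Since $\E D_+\le1$, it remains to prove
\begin{equation}\label{eq:lower}
\E\log\det S\ge\Psi+k\log b!-Ck\log(2m).
\end{equation}
Append $b+1$ copies of each scaled coordinate vector
$\epsilon e_1,\dots,\epsilon e_k$. This does not decrease $\Psi$, and it makes $S$
almost surely invertible. By Hadamard's inequality, the new objective is at least
$(b+1)\log\det(I+\epsilon^2Y)-b\log\det Y$, so it has a minimizer. The bound
\eqref{eq:lower} for the enlarged family implies it for the original one, by monotone
convergence as $\epsilon\downarrow0$.

We may therefore assume that $S\succ0$ almost surely and, after changing coordinates,
that $Y=I$ is a minimizer. Put $\ell_i=\|\phi_i\|^2/(1+\|\phi_i\|^2)$ and
$c_i=\ell_i/b$. Stationarity gives
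\begin{equation}\label{eq:iso}
\sum_ic_iu_iu_i^T=I_k,\qquad\sum_ic_i=k,\qquad\Psi=\sum_i\log(1+\|\phi_i\|^2).
\end{equation}

\emph{Locating the radii.} Identify $\R^m$ with $k\times b$ matrices $Z$. The quadratic
form of $S$ is then $Q(Z)=\sum_i(\phi_i^TZg_i)^2$. Given the $g_i$, draw
$Z\sim\mathcal N(0,S^{-1})$, and put $y_i=Z^Tu_i\in\R^b$. By Cramer's rule, the
conditional mean of $\|y_i\|^2$ is $q_i/\det S$. Here $q_i$ and $\det S$ are nonzero,
nonnegative polynomials of degree at most $2m$ in the $g_j$.

Apply \eqref{eq:cw} to these two polynomials and, conditionally, to $\|y_i\|^2$. With
the deterministic numbers $a_i=\frac12\log(\E q_i/\E\det S)$, we obtain
\[
\E\bigl|\log\|y_i\|-a_i\bigr|\le L:=Cm^2.
\]
Let $\chi(s)=e^{-|s|/L}/(2L)$ and $w(Z)=\prod_i\chi(\log\|y_i\|-a_i)^{c_i}$. Then
$\E\log w(Z)\ge-k\log(2eL)$.

\emph{Lower bound.} We estimate $\mathcal J=\E\int w(Z)e^{-Q(Z)/2}dZ$ in two ways.
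Integrating first in $Z$ and using Jensen's inequality,
\[
\mathcal J=(2\pi)^{m/2}\,\E\bigl[(\det S)^{-1/2}w(Z)\bigr]
\ge(2\pi)^{m/2}(2eL)^{-k}\exp\bigl(-\tfrac12\E\log\det S\bigr).
\]
Integrating first in the $g_i$,
\[
\mathcal J=\int w(Z)\prod_i\bigl(1+\|\phi_i\|^2\|y_i\|^2\bigr)^{-1/2}dZ.
\]
The weighted AM--GM inequality gives
\[
1+\|\phi_i\|^2\|y_i\|^2=(1+\|\phi_i\|^2)(1-\ell_i+\ell_i\|y_i\|^2)
\ge(1+\|\phi_i\|^2)\|y_i\|^{2bc_i}.
\]
By \eqref{eq:iso}, the maps $Z\mapsto Z^Tu_i$ satisfy the hypothesis of \eqref{eq:bl}.
In polar coordinates, $f_i(y)=\|y\|^{-b}\chi(\log\|y\|-a_i)$ has integral
$2\pi^{b/2}/\Gamma(b/2)$. Hence
\[
\mathcal J\le e^{-\Psi/2}\int\prod_if_i(Z^Tu_i)^{c_i}dZ
\le e^{-\Psi/2}\Bigl(\frac{2\pi^{b/2}}{\Gamma(b/2)}\Bigr)^k.
\]
Comparing the two estimates,
\[
\E\log\det S\ge\Psi+k\log\bigl(2^{b-2}\Gamma(b/2)^2\bigr)-2k\log(2eL).
\]
The duplication formula and $\Gamma(\frac{b+1}2)\le\sqrt{b/2}\,\Gamma(\frac b2)$ give
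$2^{b-2}\Gamma(b/2)^2\ge b!/b^{3/2}$. This proves \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fixed}}
\begin{proof}
\emph{Compactness.} Let $(\mu_r,\beta_r,h^{(r)})\to(\mu,\beta,h)$, and let $Y_r$ have
objective values bounded above. We claim that the $Y_r$ stay in a compact subset of the
positive definite cone.

Let $y_1\ge\dots\ge y_k$ be the eigenvalues of $Y_r$. Along a further subsequence of any
given subsequence, the eigenvectors converge to the coefficient vectors of linearly
independent polynomials $p_1,\dots,p_k$ of degree less than $k$. The first $j$ of them
have at most $k-j$ common zeros. By \eqref{eq:adm}, there is $\eta>0$ such that the
nested open sets $U_j=\{p_1^2+\dots+p_j^2>\eta\}$ satisfy $\mu(U_j)>(\beta+\eta)j$.

For large $r$ the same holds for $\mu_r$, and $h^{(r)}v^TY_rv\ge cy_j$ on
$U_j\cap[0,\Lambda]$ for a fixed $c>0$. Put $z_j=\log(1+cy_j)$ and $z_{k+1}=0$. The
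integral in the objective is at least
\[
\sum_j(z_j-z_{j+1})\mu_r(U_j)\ge(\beta+\eta)\sum_jz_j.
\]
So the objective is at least $\sum_j[(\beta+\eta)\log(1+cy_j)-\beta_r\log y_j]$. This
keeps every $y_j$ away from $0$ and $\infty$, which proves the claim. In particular, a
minimizer exists.

\emph{Uniqueness.} Any two positive definite matrices lie on a curve
$s\mapsto Y^{1/2}e^{sH}Y^{1/2}$ with $H$ symmetric. Along it, $\log\det$ is affine. The
integrand has the form $\log(1+h\sum_jq_j^2e^{s\xi_j})$, where the $q_j$ are nonzero
polynomials of degree less than $k$ and the $\xi_j$ are the eigenvalues of $H$. This is
convex in $s$. If $H\ne0$, it is strictly convex except at $k-1$ or fewer points $x$.

By \eqref{eq:adm}, $\mu$ has more than $k$ support points, so there is only one critical
point. The critical point equation is
\[
\beta Y^{-1}=\int\frac{h\,vv^T}{1+h\,v^TYv}\,d\mu,
\]
which gives \eqref{eq:fixed}. Conversely, a solution $R\ge0$ of \eqref{eq:fixed} gives
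the critical point $Y=\beta(\int\frac{hvv^T}{1+hR}d\mu)^{-1}$. Compactness and
uniqueness imply the convergence of minimizing sequences and the continuity of $Y$.

\emph{Openness.} Suppose sets $J_r$ of size $j\le k$ violate \eqref{eq:adm} for
$(\mu_r,\beta_r)$. A subsequence converges to a set $J$ with $|J|\le j$ and
$\mu(\R\setminus J)\le\beta(k-j)$. This contradicts admissibility.

\emph{Monotonicity.} By \eqref{eq:cd}, the right side of \eqref{eq:fixed} is
nondecreasing in $R$. The iterates from $0$ therefore increase and stay below $R_h$.
Their degrees are at most $2k-2$, so they converge to a polynomial solution, which must
be $R_h$. Each iterate is nondecreasing in $\beta$, and hence so is $R_h$. By
\eqref{eq:fixed}, so is $R_h/\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}
\begin{proof}
\emph{Reduction to an error matrix.} Let $H=A+tI$, and put
\begin{equation}\label{eq:X}
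\mathcal E=H^{-1}-K(K^THK)^{-1}K^T,\qquad X=\frac1nG^T\mathcal EG.
\end{equation}
Then $0\preceq\mathcal E\preceq I/t$, and
\[
\frac1n\widehat{\tr}H^{-1}=\frac1b\tr(V^TH^{-1}V)-\frac1b\tr(V^T\mathcal EV).
\]
By the variance formula of~\cite{bolt}, the first term has mean $\frac1n\tr H^{-1}$ and
variance at most $2\|H^{-1}\|_F^2/(n^2b)\le2/(nbt^2)$.

Take the polar decomposition $G=V\Omega^{1/2}$. The Wishart matrix $\Omega=G^TG$ is
independent of $V$, and $\mathcal E$ depends only on $V$. Given $V$, the variable
$\tr X=\frac1n\tr(\Omega V^T\mathcal EV)$ has mean $\tr(V^T\mathcal EV)$ and variance at
most $2b/(nt^2)$. Writing $\delta=Ck\log(2m)$, it therefore suffices to prove
\begin{equation}\label{eq:goal}
\E|\tr X-b\,e(t)|\le4\sqrt{\delta b}/t.
\end{equation}

\emph{A generating function for $X$.} Put $\phi_i=(\lambda_i+t)^{1/2}v(\lambda_i)$ and
$\xi_i=(\lambda_i+t)^{-1/2}$. Let $\mathcal L(Y)$ be the objective of
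Theorem~\ref{thm:det} for these $\phi_i$, with minimizer $Y_*$.

Fix $s>0$. Apply that theorem in $\R^{k+1}$ to the vectors $(\sqrt{s/n}\,\xi_i,\phi_i)$
together with $M\ge2b$ copies of $(M^{-1/2},0)$. By the Schur complement formula, the
determinant is
\[
\det(K^THK)\,\det(\Omega_M+sX),
\]
where $\Omega_M$ is a normalized Wishart matrix tending to $I_b$ as $M\to\infty$.

Every positive definite form on $\R^{k+1}$ can be written as
\[
(\xi,\phi)\mapsto y\bigl(\xi-\sqrt{s/n}\,c^T\phi\bigr)^2+\phi^TY\phi,
\qquad y>0,\quad c\in\R^k,\quad Y\succ0,
\]
and its determinant is $y\det Y$. The augmented objective is thus
\[
\mathcal L(Y)+M\log(1+y/M)-b\log y+\sum_i\log(1+z_i),\qquad
z_i=\frac{sy\,(\xi_i-c^T\phi_i)^2}{n(1+\phi_i^TY\phi_i)}.
\]
Uniformly in $M\ge2b$, its infimum may be restricted to bounded $y$. There
$M\log(1+y/M)\to y$ uniformly. Let $M\to\infty$, use Fatou's lemma, and subtract the
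estimate of Theorem~\ref{thm:det} for $K^THK$. Since
$|\log b!-b\log b+b|\le1+\log b$, we obtain
\begin{equation}\label{eq:theta}
\E|\log\det(I+sX)-\Theta(s)|\le\delta,
\end{equation}
where
\[
\Theta(s)=\inf_{Y,y,c}\Bigl\{[\mathcal L(Y)-\mathcal L(Y_*)]
+\Bigl[y-b-b\log\frac yb\Bigr]+\sum_i\log(1+z_i)\Bigr\}.
\]

\emph{The slope of $\Theta$ at zero.} Substituting $p=1-h_t\,c^Tv$ in \eqref{eq:e} gives
\[
e(t)=\min_c\frac1n\sum_i\frac{(\xi_i-c^T\phi_i)^2}{1+\phi_i^TY_*\phi_i}.
\]
The choice $Y=Y_*$, $y=b$ shows that $\Theta(s)\le sb\,e(t)$. Conversely, take points
within $s^2$ of the infimum and let $s\downarrow0$. The three terms defining $\Theta$
are nonnegative, so each tends to zero. Hence $Y\to Y_*$ by Lemma~\ref{lem:fixed},
$y\to b$, and $\max_iz_i\to0$. The third term is then at least $(1-o(1))sb\,e(t)$. Thus
$\Theta(s)/s\to b\,e(t)$.

\emph{The remainder.} We have $0\preceq X\preceq\Omega/(nt)$ and
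$\E\tr\Omega^2=nb(n+b+1)\le3n^2b$. Since $0\le x-\log(1+x)\le x^2/2$ for $x\ge0$,
\begin{equation}\label{eq:rem}
\E|s\tr X-\log\det(I+sX)|\le\frac{3bs^2}{2t^2}.
\end{equation}
Under $N$-fold replication, $\Theta$ becomes $N\Theta$, as the substitution
$y\mapsto Ny$ shows. Let $X_N$ be the replicated error matrix, and let $\gamma$ be a
limit point of the bounded sequence $\E\tr X_N/N$. Applying \eqref{eq:theta} and
\eqref{eq:rem} to $X_N$ gives
\[
|s\gamma-\Theta(s)|\le\frac{3bs^2}{2t^2}\qquad\text{for every }s>0.
\]
Letting $s\downarrow0$ identifies $\gamma=b\,e(t)$. Combining this bound with
\eqref{eq:theta} and \eqref{eq:rem} for the original matrix,
\[
\E|\tr X-b\,e(t)|\le\frac\delta s+\frac{3bs}{t^2}.
\]
The choice $s=t\sqrt{\delta/b}$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:limit}}
\begin{proof}
By \eqref{eq:cd}, we have $e(t)=1/\CD_{k+1}[\sigma_t](-t)$, where
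$\sigma_t=\mu/(h_t(1+h_tR_{h_t}))$. This measure has more than $k$ support points. So
$e(t)$ is positive and, by Lemma~\ref{lem:fixed}, continuous in $(\mu,\beta)$.

Theorem~\ref{thm:bias} now gives $L^1$ convergence of $\int h_t^{-1}d\widehat\omega$ to
the stated limit. Let $\omega$ be a weak limit point of $\E\widehat\omega$. The
functions $1/h_t$ span a dense subspace of $C[a,\Lambda]$. Hence $\omega$ is unique, and
the convergence extends to every continuous $f$.

Since $R_{h_t}/\beta$ is positive and nondecreasing in $\beta$, the polynomial $R_{h_t}$
increases strictly with $\beta$ and tends to zero as $\beta\downarrow0$. This proves
part 1.

The product $hR_h$ is unchanged when $h$ is multiplied by a constant. As $t\to\infty$,
we have $h_t/t\to1$, so $t\sigma_t\to\sigma_\infty:=\mu/(1+R_1)$. By \eqref{eq:cd},
\[
t^{2k+1}e(t)\to\min_{p\text{ monic},\ \deg p=k}\int p^2d\sigma_\infty.
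\]
Comparing with $e(t)=\sum_j(-1)^jt^{-j-1}\int x^jd(\mu-\omega)$ gives the moment
identities. Finally, integrating \eqref{eq:fixed} against $\sigma_\infty$ gives
$\int R_1d\sigma_\infty=k\beta$, so $\sigma_\infty$ has mass $1-k\beta$. Taking $q=1$ in
\eqref{eq:cd} gives $R_1\ge\beta/(1-k\beta)$, which proves the inequality in part 2.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ritz}}
\begin{proof}
By Theorem~\ref{thm:det}, full rank means that $\psi_k(h)$ is finite for $h>0$. It is
therefore preserved by replication. Put $\delta=Ck\log(2m)$. Applying that theorem with
$h=h_t$ and $h=1$ gives
\begin{equation}\label{eq:pot}
\E\bigl|\log\det(T+tI)-n(\psi_k(h_t)-\psi_k(1))\bigr|\le2\delta.
\end{equation}
Apply \eqref{eq:pot} to the $N$-fold replication. Any weak limit point $\nu$ of the
expected Ritz distributions has the stated potential. It is unique because the constants
and the functions $\log h_t$ span a dense subspace of $C[0,1]$. Dividing \eqref{eq:pot}
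by $m$ gives the first bound in part 1.

Let $u$ be $L$-Lipschitz, put $U=u(A)$, and let $F(s)=\log\det(K^Te^{sU}K)$. Let $P_s$
project onto the range of $e^{sU/2}K$. Differentiation gives
\[
F'(s)=\tr(P_sU),\qquad
F''(s)=\frac12\sum_{i,j}(P_s)_{ij}^2\bigl(u(\lambda_i)-u(\lambda_j)\bigr)^2.
\]
The range of $P_s$ is the block Krylov space started from $e^{sU/2}G$. Hence
$(I-P_s)AP_s=(I-P_s)(A-\frac12I)P_s$ has rank at most $b$ and norm at most $\frac12$.
Therefore
\[
0\le F''(s)\le L^2\|(I-P_s)AP_s\|_F^2\le M:=bL^2/4.
\]

The function $s\mapsto n\psi_k(e^{su})$ is the pointwise limit of
$N^{-1}(\E F_N(s)-k\log(Nb)!)$, where $F_N$ is the replicated version of $F$. So it too
is convex with $M$-Lipschitz derivative. It follows that
\[
D(s)=F(s)-n\psi_k(e^{su})-k\log b!
\]
has an $M$-Lipschitz derivative, and $\E|D(s)|\le\delta$ for every real $s$. Comparison
with the chord of $D$ over $[0,r]$ gives
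\[
\E|D'(0)|\le\frac{2\delta}r+\frac{Mr}2\quad(r>0),\qquad
\E|D(1)-D(0)|\le\frac{2\delta}r+\frac{M(r-1)}2\quad(r\ge1).
\]
Choose $r=2\sqrt{\delta/M}$ in the first bound and $r=1+2\sqrt{\delta/M}$ in the second.
Both are then at most $2\sqrt{\delta M}\le CL\sqrt{m\log(2m)}$.

With $u=\log h_t$ and $L=1/t$, the second bound completes part 1. For part 3, evaluate
the objective \eqref{eq:psi} with $h=e^{su}$ at the minimizer for $h=1$. This gives a
differentiable upper bound for $\psi_k(e^{su})$ that is exact at $s=0$. The two
derivatives therefore agree at $0$ and equal $\int uR_1/(1+R_1)\,d\mu$. The bound on
$D'(0)$ is then part 3.

For part 2, the $1$-Lipschitz functions vanishing at $0$ form a compact subset of
$C[0,1]$. For each $\epsilon>0$, they can all be approximated within $\epsilon$ by a
fixed finite family of linear combinations of $1$ and the functions $\log h_t$. Part 1
gives $\E W_1(\widehat\nu,\nu)\le2\epsilon+C_\epsilon\sqrt{\log(2m)/m}$, with
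$C_\epsilon$ depending only on $\epsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:equilibrium}}
\begin{proof}
Here $k\to\infty$. The constraint set is weakly compact and convex, and it contains
$\mu$. The energy is lower semicontinuous and strictly convex on it, so $\nu^*$ exists
and is unique. For an index set $J$, let $\nu_J$ be the empirical distribution of
$(\lambda_i)_{i\in J}$, and let $\Delta(J)$ be their Vandermonde determinant.

\emph{The whole determinant.} Since $\alpha\nu^*\le\mu$, there are sets $J^*$ of size
$m$ with $\nu_{J^*}\to\nu^*$. To obtain them, split $[0,1]$ into short intervals and
take the appropriate share of the eigenvalues in each. By \eqref{eq:sep}, the
nonnegative kernel $\log\frac1{|\lambda_i-\lambda_j|}$ is uniformly integrable over
pairs $i\ne j$. Its average $\En_n^*$ over distinct pairs in $J^*$ therefore tends to
$\En(\nu^*)$.

For $|J'|=k$, Hadamard's inequality gives
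$\prod_{i\in J'}v(\lambda_i)^TYv(\lambda_i)\ge\Delta(J')^2\det Y$. Average the logarithm
of this inequality over the $k$-subsets of $J^*$, and multiply by $b$. This yields
$n\psi_k(1)\ge-m(k-1)\En_n^*$. By Theorem~\ref{thm:det}, with probability tending to
one,
\begin{equation}\label{eq:den}
\det K^TK\ge b^m\exp\{-mk(\En(\nu^*)+o(1))\}.
\end{equation}

\emph{Individual minors.} Let $\En_\eta$ be the energy with kernel
$-\log|x-y+\mathrm i\eta|$. It is weakly continuous and increases to $\En$ as
$\eta\downarrow0$. It is also convex, because
\[
\log|x+\mathrm i\eta|=\log\eta+\int_0^\infty(1-\cos sx)\,e^{-\eta s}\,\frac{ds}s.
\]
For $|J'|=k$, we have $\log\Delta(J')^2\le-k^2\En_\eta(\nu_{J'})+k\log(1/\eta)$. The sum
\eqref{eq:laplace} has at most $b^m$ terms. Convexity then gives, for $|J|=m$,
\begin{equation}\label{eq:num}
\E(\det K_J)^2\le(b/\eta)^m\exp\{-mk\,\En_\eta(\nu_J)\}.
\end{equation}

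Fix an open neighborhood $\mathcal U$ of $\nu^*$. There are $\eta,\epsilon>0$ such that,
for large $n$, every $m$-set with $\nu_J\notin\mathcal U$ satisfies
$\En_\eta(\nu_J)\ge\En(\nu^*)+\epsilon$. Otherwise a subsequence would converge to a
measure $\sigma\notin\mathcal U$ with $\sigma\le\mu/\alpha$ and
$\En(\sigma)\le\En(\nu^*)$, contradicting uniqueness.

\emph{Conclusion.} By Cauchy--Binet, $\pi(J)=(\det K_J)^2/\det K^TK$ is a probability
distribution on $m$-sets with inclusion probabilities $P_{ii}$. There are at most
$2^n=e^{o(mk)}$ such sets. So \eqref{eq:den}, \eqref{eq:num} and Markov's inequality
show that $\pi(\nu_J\notin\mathcal U)\to0$ in probability. For each fixed $j$, it
follows that
\[
\frac1m\tr(PA^j)=\sum_J\pi(J)\int x^jd\nu_J\to\int x^jd\nu^*
\]
in probability. Since $(I-P)AP$ has rank at most $b$, the matrix $PA^jP-(PAP)^j$ has
rank at most $jb$ and norm at most $1$. Thus
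$|\int x^jd\widehat\nu-\frac1m\tr(PA^j)|\le j/k\to0$. All moments of $\widehat\nu$
converge in probability to those of $\nu^*$, which proves the claim.
\end{proof}

\end{document}
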